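\documentclass[12pt,reqno]{amsproc}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\renewcommand{\paragraph}[1]{\vspace{3mm}\noindent\textbf{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\unif}{\mathfrak{u}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\ang}{\measuredangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sing}{M_{\mathrm{sing}}}
\newcommand{\Hades}{\textsf{HADES}}

\begin{document}

\title{HADES Beyond Transverse Intersections: \\ Finite-Sample Guarantees for Singularity Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

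\begin{abstract}
Lim, Oberhauser and Nanda proved that their algorithm \Hades{} detects the transverse intersection of two manifolds of equal dimension. We prove two stronger guarantees for the same score. On any finite union of closed $d$-manifolds, with no condition on how they meet, the score at radius $r$ is large where the Jones $\beta$-number is large compared with $\sqrt\eta$, and small where it is small compared with $\sqrt\eta$. Here $\eta$ is the PCA threshold. This holds for non-uniform, noisy samples as soon as $nr^d\gtrsim\log n$, which is the optimal order, and no constant depends on the ambient dimension. On any compact subanalytic set without isolated points, the points of large score converge to the $C^1$-singular set at a polynomial rate in Hausdorff distance. This covers boundaries, corners, cones, cusps, tangencies and strata of different dimensions.
\end{abstract}

\maketitle

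\section{Introduction}

Much of geometric data analysis starts from the Manifold Hypothesis, under which a dataset looks flat when viewed closely enough. Road networks, molecular conformation spaces and many other datasets break this hypothesis at their \emph{singularities}, where the data branch, cross, end or change dimension.

The algorithm \Hades{} of Lim, Oberhauser and Nanda \cite{hades} searches for such points. It projects each neighbourhood in the data onto its principal components and measures, with a kernel distance, how far the result is from a uniform disk. In experiments it finds singularities of many kinds. Its theoretical guarantee covers one kind, the transverse crossing of two equidimensional manifolds sampled uniformly and without noise.

\paragraph{This Paper.} We leave the score unchanged and improve the guarantee in three respects.
\begin{enumerate}
\item \textbf{Characterisation:} Theorem \ref{thm:main} identifies the geometric quantity that \Hades{} thresholds on an arbitrary finite union of closed $d$-manifolds. Transversality is not assumed, the density may vary, and the points may be perturbed adversarially. In the transverse case, a point is flagged exactly when its neighbourhood meets a second manifold, up to an arbitrarily small relative change of the radius (Corollary \ref{cor:transverse}).
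\item \textbf{Sample size:} It suffices that neighbourhoods contain a constant times $\log n$ points. The constant depends neither on the ambient dimension nor on the angles of intersection, and the order $\log n$ is necessary (Proposition \ref{prop:sharp}).
\item \textbf{Generality:} Theorem \ref{thm:tame} shows that \Hades{} locates the singular set of every compact subanalytic set without isolated points. One choice of hyperparameters is consistent on this whole class, and gives a consistent test of the Manifold Hypothesis within it (Corollary \ref{cor:universal}).
\end{enumerate}

\paragraph{Related Work.} The closest result is the main theorem of \cite{hades}, which we recall in Section \ref{sect:compare}. Local covariance matrices near a transverse intersection were analysed earlier by Arias-Castro, Lerman and Zhang \cite{alz} for the purpose of clustering. Graph Laplacians near singularities are studied in \cite{bqwz,aa}, and \cite{aa} derives a test with a power bound for two intersecting flat pieces. Aamari and Berenfeld \cite{ab} estimate the layers of a mixture of immersed manifolds, with their dimensions and tangent spaces, at optimal rates. Martinez, Tang and Lin \cite{mtl} learn distributions and dimensions on transverse unions. The singular set is not the target of these last two works.

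On general stratified spaces, local homology has been used to group points into strata \cite{bwm} and to detect singularities \cite{stolz,tardis}. The closest precedent for Theorem \ref{thm:tame} is due to M\"ader and Waas \cite{mw}. They prove that thresholding a local flatness score recovers the singular stratum in Hausdorff distance, for Whitney stratified spaces with two strata whose singular points are recognisable from their tangent cones. We need neither restriction, and we obtain a rate.

Several of our tools are classical. The $\beta$-numbers are due to Jones \cite{jones}, and the link between their $L^2$ version and local PCA is well known \cite{lmr}. Lemma \ref{lem:regularity} adapts a Reifenberg-type criterion of David, Kenig and Toro \cite[Proposition 9.1]{dkt}. Proposition \ref{prop:sharp} is the usual isolated-vertex argument for random geometric graphs \cite{penrose}. Facts about subanalytic sets come from \cite{vddm,yc}.

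\section{Algorithm}

We recall the score analysed in \cite{hades}. Write $\Ball(x,r)$ for the open ball in $\RR^D$ and $\dist(x,A)$ for the distance to a set, with $\dist(x,\emptyset)=\infty$. For a linear subspace $L$, let $\pi_L$ be the orthogonal projection onto $L$, and let $\unif_L$ be the uniform probability measure on $L\cap\Ball(0,1)$.

Fix $\gamma>0$ and let $\kappa(x,y)=e^{-\gamma|x-y|^2}$. The maximum mean discrepancy is
\[
\Delta(\nu,\nu')=\Big\|\int\kappa(y,\cdot)\,d(\nu-\nu')(y)\Big\|,
\]
where the norm is that of the reproducing kernel Hilbert space. It metrises weak convergence of probability measures on a compact set \cite{sgfsl}. The map $y\mapsto\kappa(y,\cdot)$ is $\sqrt{2\gamma}$-Lipschitz, so moving all mass by at most $h$ changes a measure by at most $\sqrt{2\gamma}\,h$ in $\Delta$.

\begin{defn}
Let $\eta\in(0,1)$. Let $\nu$ be a probability measure on the closed unit ball whose covariance matrix is nonzero, with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$. Its \emph{estimated dimension} is
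\[
\hat d(\nu)=\min\{k : \lambda_{k+1}+\dots+\lambda_D\le\eta(\lambda_1+\dots+\lambda_D)\}.
\]
Let $L=\mathcal L(\nu)$ be the span of $\hat d(\nu)$ leading orthonormal eigenvectors, with ties broken arbitrarily. The \emph{singularity score} is $\sigma(\nu)=\Delta((\pi_L)_*\nu,\unif_L)$.

Given data $Y_1,\dots,Y_n$ and a radius $r$, put $J_i=\{j\ne i:|Y_j-Y_i|<r\}$. Let $\hat\mu_i$ be the empirical measure of the points $(Y_j-Y_i)/r$, $j\in J_i$. We write $\hat d_i=\hat d(\hat\mu_i)$ and $\hat\sigma_i=\sigma(\hat\mu_i)$.
\end{defn}

The score is undefined if $J_i$ is empty or $\hat\mu_i$ is a point mass. Every conclusion about $\hat\sigma_i$ below includes the assertion that it is defined. We will use that the trace $\sum_k\lambda_k$ is at most $1$, and that
\begin{equation}\label{eq:pca}
\lambda_{k+1}+\dots+\lambda_D=\min_P\int\dist(y,P)^2\,d\nu(y),
\end{equation}
where $P$ ranges over affine $k$-planes. The minimum is attained by the plane through the mean that is parallel to $k$ leading eigenvectors.

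\paragraph{Sampling model.} Throughout, $n\ge2$ and $X_1,\dots,X_n$ are independent with law $\mu$. The algorithm receives arbitrary points $Y_i$ with $|Y_i-X_i|\le\omega$. The perturbations may depend on the whole sample, and $\omega=0$ is the noiseless case. For a confidence level $q\in(0,1)$ we write
\[
\ell=\log\frac{n}{1-q}.
\]

\section{Comparison with the earlier guarantee}\label{sect:compare}

In \cite{hades}, $\omega=0$ and $\mu$ is uniform on the union of two smooth compact $d$-manifolds $M_1,M_2$ that meet transversely. Their tangent spaces intersect in a fixed dimension, and the remaining principal angles are bounded below. The theorem provides constants $\xi,\eta_\pm,c_A,c_B,r_0$, depending on $M_1\cup M_2$, with the following property. For $\eta\in[\eta_-,\eta_+]$, $r\le r_0$ and $n$ sufficiently large, with probability at least $q$, every $i$ satisfies
\begin{equation}\label{eq:old}
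\dist(X_i,M_1\cap M_2)<c_Ar\ \Rightarrow\ \hat\sigma_i>2\xi,
\qquad
\dist(X_i,M_1\cap M_2)>c_Br\ \Rightarrow\ \hat\sigma_i<\xi.
\end{equation}
The proof in the arXiv version uses Wasserstein concentration in $\RR^D$ and requires $n\ge408^D$. Its constant $c_A$ is small, and shrinks with the angle of intersection.

We read transversality as including \emph{cleanness}: $M_1\cap M_2$ is a submanifold with tangent spaces $T_pM_1\cap T_pM_2$. This is automatic when $T_pM_1+T_pM_2=\RR^D$. The first example after Corollary \ref{cor:union} shows why such a condition is needed for $c_B$.

\section{Theoretical Guarantee}

\subsection{Unions of manifolds}\mbox{}

\paragraph{Setup I.} Let $M=M_1\cup\dots\cup M_K\subset\RR^D$. Each \emph{sheet} $M_a$ is a compact $C^2$ submanifold without boundary, of dimension $d\ge1$ and reach at least $\tau$. The sheets may meet in any way. Let $\mu=\sum_af_a\Haus^d|_{M_a}$ be a probability measure, where $0<f_-\le f_a\le\Lambda f_-$ and each $\log f_a$ is $\tau^{-1}$-Lipschitz. The $\beta$-number of $M$ is
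\[
\beta(x,t)=\frac1t\,\min_P\ \sup_{y\in M\cap\Ball(x,t)}\dist(y,P),
\]
where $P$ ranges over affine $d$-planes.

\begin{thm}[Guarantee for unions of manifolds]\label{thm:main}
Let $\eps\in(0,\frac12]$. There is $\xi>0$ depending only on $(d,K,\gamma)$, and there are $c_0,C_0>0$ depending only on $(d,K,\gamma,\Lambda,\eps)$, with the following property. Suppose that
\[
\eta\le c_0,\qquad r\le c_0\sqrt\eta\,\tau,\qquad \omega\le c_0\sqrt\eta\,r,\qquad nf_-r^d\ge C_0\ell.
\]
Then with probability at least $q$, every $i$ satisfies both of the following.
\begin{enumerate}
\item If $\beta(X_i,(1-\eps)r)\ge C_0\sqrt\eta$, then $\hat d_i>d$ and $\hat\sigma_i>2\xi$.
\item If $\beta(X_i,(1+\eps)r)\le c_0\sqrt\eta$, then $\hat d_i=d$ and $\hat\sigma_i<\xi$.
\end{enumerate}
\end{thm}

\begin{cor}[Sharp transition]\label{cor:transverse}
Suppose that $T_pM_a\ne T_pM_b$ whenever $a\ne b$ and $p\in M_a\cap M_b$. There is $\eta_+>0$, depending only on Setup I, $\gamma$ and $\eps$, such that for $\eta\le\eta_+$ the following hold on the event of Theorem \ref{thm:main}.
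\begin{enumerate}
\item If $\Ball(X_i,(1-2\eps)r)$ meets at least two sheets, then $\hat\sigma_i>2\xi$.
\item If $\Ball(X_i,(1+\eps)r)$ meets only one sheet, then $\hat\sigma_i<\xi$.
\end{enumerate}
If the pairwise intersections are clean, there is $c_B$, depending only on the sheets, such that (2) applies whenever $X_i$ is further than $c_Br$ from all of these intersections.
\end{cor}

For $K=2$, constant densities and $\omega=0$, this gives \eqref{eq:old} with $\eta_-=\eta_+/2$ and $r_0=c_0\sqrt{\eta_-}\,\tau$. Moreover $c_A=1-2\eps$ can be any number in $(0,1)$. With no hypothesis on the intersections, the singular set is still recovered. By convention, a sequence of sets converges to $\emptyset$ if it is eventually empty.

\begin{cor}[No transversality]\label{cor:union}
In Setup I, let $\omega=0$ and fix $\eta$ below a constant depending only on $(d,K,\gamma,\Lambda)$. If $r\to0$ and $nr^d/\log n\to\infty$, then almost surely $\{X_i:\hat\sigma_i>\xi\}$ converges in Hausdorff distance to the set of points near which $M$ is not a $C^1$ submanifold.
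\end{cor}

\paragraph{Examples.} Neither implication in \eqref{eq:old} extends to all unions, which explains the form of our statements. Fix a small $\eta$ and let $r\to0$.

First, in $\RR^4$ take the unit sphere of $\operatorname{span}(e_1,e_2,e_4)$ centred at $e_4$, and the unit sphere of $\operatorname{span}(e_1,e_3,e_4)$ centred at $-e_4$. They meet only at the origin, with principal angles $0$ and $\pi/2$, and the intersection is not clean. The points $(\sin t,0,0,\pm(1-\cos t))$ are at most $t^2$ apart. By Corollary \ref{cor:transverse}, large scores occur at distance of order $\sqrt r$ from the intersection.

Second, take two closed plane curves that near the origin are the graphs of $0$ and $t^m$, with $m\ge2$. By Theorem \ref{thm:main}(2), all scores within distance $cr^{1/m}$ of the origin are small. So no single power of $r$ bounds the error in Corollary \ref{cor:union} for all $M$.

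\vspace{3mm}
The sample size in Theorem \ref{thm:main} has the right order.

\begin{prop}\label{prop:sharp}
In Setup I with $\omega=0$ and $\eta$ fixed, there is $c>0$ with the following property. If $nf_-r^d\le c\log n$ and $n\to\infty$, then with probability tending to one, some $X_i$ satisfies the hypothesis of Theorem \ref{thm:main}(2) and has $J_i=\emptyset$.
\end{prop}

\subsection{Subanalytic sets}\mbox{}

\paragraph{Setup II.} Let $M=S_1\cup\dots\cup S_d\subset\RR^D$, with $d\le D$. Each \emph{layer} $S_k$ is a compact subanalytic set that is empty or of pure dimension $k$. Let $\mu=\sum_k\mu_k$ be a probability measure, where $\mu_k=f_k\Haus^k|_{S_k}$ and $f_k$ is positive and H\"older continuous on $S_k$. A point of $M$ is \emph{regular} if it lies in only one layer and that layer is a $C^1$ submanifold without boundary near it. The other points form the compact set $\Sing$.

Every compact subanalytic set $M$ without isolated points has this form: let $S_k$ be the closure of the set where $M$ is a $k$-dimensional $C^1$ submanifold. Then $\Sing$ is exactly the set where $M$ fails to be a $C^1$ submanifold. Compact semialgebraic sets, and in particular finite simplicial complexes, are subanalytic.

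\begin{thm}[Guarantee for subanalytic sets]\label{thm:tame}
There are $\xi\in(0,\frac12]$ and $N\ge2$, depending only on $\mu$ and $\gamma$, with the following property. Suppose that $0<\eps\le\xi$ and
\[
\eta\le\eps^N,\qquad r\le\eta^N,\qquad\omega\le\xi\sqrt\eta\,r,\qquad nr^d\ge\eps^{-N}\ell.
\]
Then with probability at least $q$, both of the following hold.
\begin{enumerate}
\item Every point of $\Sing$ is within $\eps$ of some $X_i$ with $\hat\sigma_i>2\xi$.
\item If $\dist(X_i,\Sing)\ge\eps$, then $\hat\sigma_i<\eps$, and $\hat d_i$ is the dimension of the layer containing $X_i$.
\end{enumerate}
\end{thm}

For instance, $r=n^{-1/(2d)}$ and $\eta=r^{1/N}$ locate $\Sing$ with Hausdorff error $n^{-1/(2dN^2)}$ for large $n$. Consistency alone requires no knowledge of $\mu$.

\begin{cor}[Universal consistency]\label{cor:universal}
Let $\omega=0$, $r=n^{-1/(D+1)}$ and $\eta=1/\log n$. For every $\mu$ in Setup II, the set $\{X_i:\hat\sigma_i>1/\log\log n\}$ converges almost surely to $\Sing$ in Hausdorff distance. In particular, it is eventually empty if and only if $\Sing=\emptyset$.
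\end{cor}

The proofs are in Appendix \ref{app}. They rest on four ingredients.
\begin{enumerate}
\item At a flat point, the score is controlled by one sample mean in a Hilbert space, whose concentration is independent of $D$ (Proposition \ref{prop:flat}).
\item A measure carried by $K$ hyperplanes stays away from the uniform ball, whatever their positions (Lemma \ref{lem:hyperplanes}). This gives large scores without an angle condition or a spectral gap.
\item On a subanalytic set, we define \emph{witnesses}: points where $M$ is not flat at a given scale and yet has enough mass to be sampled. Each witness produces a large score (Proposition \ref{prop:detect}).
\item The witnesses form a subanalytic family. If a ball is free of them along a sequence of scales tending to zero, it is therefore free of them at all small scales, and this forces regularity (Proposition \ref{prop:witness}). This is why a single radius suffices.
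\end{enumerate}

\section{Conclusion}

On unions of manifolds, \Hades{} thresholds the $\beta$-number at a level comparable to $\sqrt\eta$, using logarithmically many neighbours. On subanalytic sets it finds every kind of $C^1$ singularity, including those with a flat tangent cone.

Like the guarantee in \cite{hades}, our results concern the score itself and do not cover the p-values or the automatic hyperparameter search. The exponent $N$ in Theorem \ref{thm:tame} is not explicit, and we do not claim that \Hades{} is minimax optimal among all estimators of the singular set. Bounding $N$ in terms of the degrees of defining polynomials is a natural next problem.

\appendix

\section{Proof of the theoretical guarantees}\label{app}

The first three subsections develop the tools, and the last one assembles them. The letters $c,C$ denote positive constants that may change between lines.

For subspaces $T,L$ of equal dimension, put
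\[
\ang(T,L)=\|\pi_T-\pi_L\|=\max\{\dist(v,L):v\in T,\ |v|=1\}.
\]
Matching principal vectors gives a linear isometry $R:T\to L$ with $|Rv-v|\le2\ang(T,L)|v|$.

We use Chernoff's bounds in the following form. A binomial variable $Z$ with mean $m$ satisfies $\Pr(Z\le m/2)\le e^{-m/8}$, and $\Pr(Z\ge2m')\le e^{-m'/3}$ for every $m'\ge m$. Note that $\ell\ge\log2$ and $ne^{-\ell}=1-q$. We call an event \emph{likely} if it fails with probability at most $(1-q)/2$. All our events depend only on $X_1,\dots,X_n$.

\subsection{Singularity score}

\begin{defn}
A measure $\mu$ is \emph{$(k,\delta)$-flat at $(x,r)$} if there is a $k$-dimensional subspace $T$ with the following property. After the rescaling $y\mapsto(y-x)/r$, the measure agrees on $\Ball(0,1+2\delta)$ with a nonempty finite sum of measures $G_*(g\,dv)$. In each summand, $dv$ is Lebesgue measure on $T\cap\Ball(0,2)$, the Borel map $G$ satisfies $|G(v)-v|\le\delta$, and $0<\sup g\le(1+\delta)\inf g<\infty$.
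\end{defn}

\begin{prop}[Flat points have small score]\label{prop:flat}
There are $c_1>0$ and $C_1\ge1$, depending only on $(d,\gamma)$, with the following property. Let $\mu$ be any probability measure, and suppose that $\eta,\zeta\le c_1$, $\delta\le\min(\zeta,c_1\sqrt\eta)$ and $\omega\le\delta r$. On a likely event, for all $i$ and $1\le k\le d$: if $\mu$ is $(k,\delta)$-flat at $(X_i,r)$ and $n\mu(\Ball(X_i,r))\ge C_1\zeta^{-2}\ell$, then $\hat d_i=k$ and $\hat\sigma_i\le C_1\zeta$.
\end{prop}

\begin{proof}
Constants in this proof depend only on $(d,\gamma)$. Condition on a value of $X_i$ satisfying the hypotheses, and rescale so that $X_i=0$ and $r=1$. Define
\[
\Phi(y)=\big(\kappa(y,\cdot),\ y,\ yy^\top\big),\qquad \bar\Phi=\int\Phi\,d\unif_T.
\]
With the Frobenius norm on matrices, $\Phi$ takes values in a Hilbert space. On $\Ball(0,3)$ it is bounded by $C$ and is $C$-Lipschitz.

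\textbf{Step 1: the population.} Put $B=\Ball(0,1)$, $A=\Ball(0,1+2\delta)\setminus\Ball(0,1-2\delta)$ and $u=\mu(B)$. Consider one summand $\nu=G_*(g\,dv)$. The set $G^{-1}(A)$, and the symmetric difference of $G^{-1}(B)$ with $T\cap B$, lie in the shell $\{||v|-1|\le3\delta\}$. Therefore $\nu(B)\ge c\inf g$, while $\nu(A)$ and $\|\int_B(\Phi-\bar\Phi)\,d\nu\|$ are at most $C\delta\inf g$. Summing gives
\[
\mu(A)\le C\delta u,\qquad\Big\|\frac1u\int_B\Phi\,d\mu-\bar\Phi\Big\|\le C\delta.
\]

\textbf{Step 2: the sample.} Let $I=\{j\ne i:X_j\in B\}$. By Chernoff's bounds, except with probability $2e^{-c\zeta nu}$, we have $|I|\ge nu/4$ and at most $C\zeta nu$ sample points lie in $A$. Given $I$, the points $X_j$ with $j\in I$ are independent with law $\mu|_B/u$. By Hoeffding's inequality in Hilbert space \cite[Theorem 3.5]{pinelis}, the mean of $\Phi$ over these points is within $\zeta$ of its expectation, except with probability $2e^{-c\zeta^2|I|}$. For large $C_1$ the total failure probability is at most $e^{-\ell}/2$. A union bound over $i$ gives a likely event.

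The sets $I$ and $J_i$ differ only in indices with $X_j\in A$, and $|(Y_j-Y_i)-X_j|\le2\delta$. For small $c_1$ it follows that $J_i\neq\emptyset$ and
\begin{equation}\label{eq:mean}
\Big\|\int\Phi\,d\hat\mu_i-\bar\Phi\Big\|\le C\zeta.
\end{equation}
Also, almost surely, every atom of $\hat\mu_i$ is within $3\delta$ of $T$.

\textbf{Step 3: the score.} The measure $\unif_T$ has mean zero and covariance $\pi_T/(k+2)$. By \eqref{eq:mean}, the covariance of $\hat\mu_i$ is $\pi_T/(k+2)+E$ with $\|E\|\le C\zeta$. For small $c_1$ we get $\lambda_k\ge1/(2k+4)>\eta$, so $\hat d_i\ge k$ and the trace is at least $1/6$. By \eqref{eq:pca}, $\sum_{j>k}\lambda_j\le9\delta^2\le\eta/6$. Hence $\hat d_i=k$.

A unit eigenvector $e$ with eigenvalue $\lambda\ge\lambda_k$ satisfies $\lambda\pi_{T^\perp}e=\pi_{T^\perp}Ee$. So $L=\mathcal L(\hat\mu_i)$ has $\ang(L,T)\le C\zeta$. Thus $\pi_L$ moves the atoms of $\hat\mu_i$ by at most $C\zeta$, and an isometry moving points by at most $C\zeta$ carries $\unif_T$ to $\unif_L$. With \eqref{eq:mean}, this gives
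\[
\hat\sigma_i\le\Delta((\pi_L)_*\hat\mu_i,\hat\mu_i)+\Delta(\hat\mu_i,\unif_T)+\Delta(\unif_T,\unif_L)\le C\zeta.\qedhere
\]
\end{proof}

The next two lemmas give lower bounds for the score.

\begin{lem}\label{lem:hyperplanes}
There is $\xi=\xi(d,K,\gamma)>0$ with the following property. If $1\le k\le K(d+1)$ and $\nu$ is a probability measure on the closed ball of radius $2$ about $0$ in $\RR^k$, carried by $K$ affine hyperplanes, then $\Delta(\nu,\unif_{\RR^k})\ge3\xi$.
\end{lem}

\begin{proof}
Otherwise, for some $k$, a sequence of such measures converges weakly to $\unif_{\RR^k}$. We may assume that all the hyperplanes meet the closed ball, so they converge along a subsequence. The limit measure is then carried by $K$ hyperplanes, which is false for $\unif_{\RR^k}$.
\end{proof}

\begin{lem}\label{lem:disk}
For every $\rho>0$ there is $\xi_0=\xi_0(\rho,D,\gamma)>0$ with the following property. If $\eta\le\xi_0$ and $\sigma(\nu)\le2\xi_0$, then $L=\mathcal L(\nu)$ satisfies:
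\begin{enumerate}
\item $\nu(\Ball(v,\rho))\ge\xi_0$ for every $v\in L$ with $|v|\le1$;
\item $\nu\{y:\dist(y,L)<\rho\}\ge\frac12$.
\end{enumerate}
\end{lem}

\begin{proof}
Take counterexamples $\nu_m$ for $\xi_0=1/m$, with subspaces $L_m$. Let $b_m$ be the component of the mean of $\nu_m$ orthogonal to $L_m$. Along a subsequence, $L_m\to L$ with constant dimension at least $1$, $b_m\to b\in L^\perp$, and $\nu_m\to\nu$ weakly. By \eqref{eq:pca}, $\nu$ is carried by $b+L$. Since the scores tend to zero, $(\pi_L)_*\nu=\unif_L$. So $\nu$ is the translate of $\unif_L$ by $b$. As $\nu$ lives on the closed unit ball, $b=0$.

By the portmanteau theorem, (2) holds for large $m$. If (1) fails at points $v_m$, we may assume $v_m\to v\in L$. Then $\liminf\nu_m(\Ball(v_m,\rho))\ge\unif_L(\Ball(v,\rho/2))>0$, a contradiction.
\end{proof}

\subsection{Measures on manifolds}

We work in Setup I, with constants depending only on $(d,K,\gamma,\Lambda,\eps)$. We use two standard consequences of positive reach. First, by \cite[Theorem 4.18]{federer},
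\begin{equation}\label{eq:federer}
\dist(y-z,T_zM_a)\le\frac{|y-z|^2}{2\tau}\qquad(y,z\in M_a).
\end{equation}
Second (see \cite{nsw,alz}), for $z\in M_a$ and $t\le c\tau$ there is a $C^1$ map $\psi_z:T_zM_a\cap\Ball(0,t)\to M_a$, whose image contains $M_a\cap\Ball(z,t)$, such that
\begin{equation}\label{eq:graph}
\psi_z(v)=z+v+w(v),\qquad w(v)\perp T_zM_a,\qquad w(0)=0,\qquad\|Dw\|\le Ct/\tau\le1.
\end{equation}
By the area formula, the mass that $f_a\Haus^d|_{M_a}$ gives to $\Ball(z,t)$ lies between $cf_-t^d$ and $Cf_-t^d$.

\begin{lem}\label{lem:tilt}
Let $z\in M_a$ and $t\le c\tau$. If $M_a\cap\Ball(z,t)$ lies within $ht$ of an affine $d$-plane with direction $T$, then $\ang(T_zM_a,T)\le C(h+t/\tau)$.
\end{lem}

\begin{proof}
For a unit vector $v\in T_zM_a$, the point $\psi_z(tv/2)$ lies in $\Ball(z,t)$. The chord $\psi_z(tv/2)-z$ is therefore within $2ht$ of $T$. It is also within $Ct^2/\tau$ of $tv/2$.
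\end{proof}

\begin{lem}\label{lem:counts}
Put $\eps'=\eps/(100d)$ and $m=nf_-r^d$. Suppose that $r\le c\tau$ and that $m/\ell$ exceeds a sufficiently large constant. On a likely event, for every $a$ and $z\in M_a$, the set $M_a\cap\Ball(z,\eps'r)$ contains at least $cm+1$ of the $X_j$, and $\Ball(z,2r)$ contains at most $Cm$.
\end{lem}

\begin{proof}
Choose a maximal $(\eps'r/2)$-separated subset of each sheet. By the mass bounds it has at most $C/(f_-r^d)=Cn/m\le n$ points. It suffices to count the sample in $M_a\cap\Ball(z',\eps'r/2)$ and in $\Ball(z',3r)$ for these points $z'$. The first set has mass at least $cf_-r^d$. The second has mass at most $Cf_-r^d$, since its intersection with each sheet lies in a ball of radius $6r$ centred on that sheet. By Chernoff's bounds, the total failure probability is at most $2Kne^{-cm}\le(1-q)/2$.
\end{proof}

\subsection{Measures on subanalytic sets}

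We work in Setup II, with constants depending only on $\mu$ and $\gamma$. Write $S_{<k}=S_1\cup\dots\cup S_{k-1}$. \emph{Definable} means globally subanalytic, and compact subanalytic sets are definable. We use the following facts; see \cite{vddm} for (T1)--(T3) and \cite[Chapter 5]{yc} for (T4).

\begin{enumerate}
\item[(T1)] A set described by a first-order formula in definable sets is definable. In particular, $\Sing$ is definable.
\item[(T2)] A bounded definable function $g$ on an interval $(0,t_0)$ has a limit at $0$. If the limit is $0$, then $|g(t)|<t^\alpha$ for some $\alpha>0$ and all small $t$. If $g>0$, then $g(t)>t^N$ for some $N$ and all small $t$.
\item[(T3)] The boundary of a definable subset of $\RR^k$ has dimension less than $k$. The points near which $S_k$ is a $k$-dimensional $C^1$ submanifold are dense in $S_k$, and so is $S_k\setminus S_{<k}$.
\item[(T4)] In a definable family of subsets of a fixed ball, each member of dimension at most $k$ can be covered by $Ct^{-k}$ balls of radius $t$, for all $t\le1$. The constant depends only on the family.
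\end{enumerate}
Applying (T4) to the family $t^{-1}(S_k-x)\cap\Ball(0,1)$ gives
\begin{equation}\label{eq:upper}
\mu_k(\Ball(x,t))\le Ct^k\qquad(x\in\RR^D,\ t>0).
\end{equation}
There is no matching lower bound at a cusp. We use the following definable substitute, in which $\theta\le1/(100d)$ is a positive constant fixed by the next lemma.

\begin{defn}
A point $x\in\RR^D$ is \emph{$k$-full at scale $t$} if there is a $k$-dimensional subspace $T$ such that
\begin{equation}\label{eq:full}
\dist(x+v,S_k)\le\theta t\qquad\text{for all }v\in T\text{ with }|v|\le t.
\end{equation}
\end{defn}

For fixed $t$ these points form a closed set, since the Grassmannian is compact.

\begin{lem}\label{lem:full}
For sufficiently small $\theta$, the following hold for all $k,x,t$.
\begin{enumerate}
\item No subspace $T$ of dimension greater than $k$ satisfies \eqref{eq:full}.
\item If $x$ is $k$-full at scale $t$, then $\mu_k(\Ball(x,2t))\ge ct^k$.
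\end{enumerate}
\end{lem}

\begin{proof}
Let $A=t^{-1}(S_k-x)\cap\Ball(0,2)$. If \eqref{eq:full} holds, every point of the unit disk of $T$ is within $\theta$ of $A$. The constants below do not depend on $\theta$.

(1) By (T4), a unit disk of dimension $k+1$ would be covered by $C\theta^{-k}$ balls of radius $2\theta$. Comparing volumes gives $1\le C\theta$, which is false for small $\theta$.

(2) Identify $T$ with $\RR^k$ by an orthonormal frame, and put $E=\pi_T(A)$. The sets $\partial E$ form a definable family, with $x$, $t$ and the frame as parameters. Each point of the unit disk lies in $E$ or within $\theta$ of $\partial E$. By (T3) and (T4), the points of the second kind have volume at most $C\theta$. For small $\theta$, the set $E$ thus contains half the volume of the disk. Finally, $\Haus^k(A)\ge\Haus^k(E)$.
\end{proof}

The next lemma follows the pattern of \cite[Proposition 9.1]{dkt}. We give a proof because fullness is weaker than the two-sided flatness assumed there.

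\begin{lem}\label{lem:regularity}
Let $p\in S_k$ and $\alpha,s_0>0$. Suppose that for all $x\in S_k$ near $p$ and all $s\le s_0$, the point $x$ is $k$-full at scale $s$, and $S_k\cap\Ball(x,s)$ lies within $s^{1+\alpha}$ of an affine $k$-plane. Then $S_k$ is a $C^1$ submanifold near $p$.
\end{lem}

\begin{proof}
Let $L_{x,s}$ be the direction of that plane. Let $T_{x,s}$ be a subspace given by fullness at scale $s/8$, with orthonormal basis $e_1,\dots,e_k$. Choose $y_l\in S_k$ so that $v_l=8(y_l-x)/s$ satisfies $|v_l-e_l|\le\theta$. Then $|\sum_lt_lv_l|\ge\frac12|t|$ for all $t\in\RR^k$. Hence the span $V$ of the $v_l$ has dimension $k$, and $\ang(V,T_{x,s})\le2\sqrt k\,\theta\le1/50$.

If $x'\in S_k$, $|x'-x|\le s/4$ and $s/2\le s'\le s$, then $x$ and the $y_l$ lie in $\Ball(x',s')$. This gives $\ang(V,L_{x',s'})\le Cs^\alpha$, and therefore
\[
\ang(L_{x,s},L_{x',s'})\le Cs^\alpha,\qquad\ang(T_{x,s},L_{x,s})\le\tfrac1{50}+Cs^\alpha.
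\]
From now on $C$ may depend on $\alpha$. Summing over dyadic scales, $L_{x,s}$ converges to a subspace $L_x$, with $\ang(L_{x,s},L_x)\le Cs^\alpha$. For $x,y\in S_k$ near $p$, the choice $s=4|x-y|$ gives
\begin{equation}\label{eq:holder}
\ang(L_x,L_y)\le C|x-y|^\alpha,\qquad\dist(y-x,L_x)\le C|x-y|^{1+\alpha}.
\end{equation}

Put $p=0$ and $\pi=\pi_{L_p}$, and let $A=\{x\in S_k:|x|\le t\}$ with $t$ small. Then $|x-y|\le2|\pi x-\pi y|$ on $A$, and $\ang(T_{x,s},L_p)\le1/4$ for $x\in A$ and $s\le t$.

We claim that $\pi(A)$ contains every $v\in L_p$ with $|v|<t/8$. If not, choose $x\in A$ with $\pi x$ nearest to $v$. Then $|\pi x|\le2|v|$, so $|x|<t/2$. Let $e$ be the unit vector pointing from $\pi x$ to $v$. For small $s$, fullness gives $y\in A$ with $|y-x-se/8|\le(\frac14+\theta)s/8\le s/16$. Then $\pi y$ is nearer to $v$ than $\pi x$ is, a contradiction.

Near $p$, the set $S_k$ is thus the graph of a Lipschitz map on an open disk of $L_p$. By \eqref{eq:holder}, this map is differentiable everywhere and its derivative is continuous.
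\end{proof}

\begin{defn}
A point $x\in M$ is \emph{$k$-visible at scale $s$} if:
\begin{enumerate}
\item[(V1)] $\dist(x,S_{<k})>10s$;
\item[(V2)] $x$ is $j$-full at scale $\theta s/10$ for some $j$;
\item[(V3)] some point $z$ with $|z-x|\le s$ is $k$-full at scale $\theta s/10$.
\end{enumerate}
The set $W(\delta,s)$ of \emph{witnesses} consists of those $x$ that, for some $k$, are $k$-visible at scale $s$ and fail at least one of the following:
\begin{enumerate}
\item[(F1)] $x$ is $k$-full at scale $s$;
\item[(F2)] some affine $k$-plane is within $4\delta s$ of every point of $\Ball(x,s)$ that is $k$-full at scale $\delta s$.
\end{enumerate}
\end{defn}

By (T1), the sets $W(\delta,s)$ form a definable family.

\begin{prop}[Witnesses approach every singular point]\label{prop:witness}
There are $\alpha>0$ and $N_0\ge1$ such that, for all small $\delta$ and all $s\le\delta^{N_0}$, every $p\in\Sing$ satisfies $\dist(p,W(\delta,s))<\delta^\alpha$.
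\end{prop}

\begin{proof}
Steps 1--3 prove the following claim. \emph{Let $p\in M$ and $\rho>0$. Suppose that for each small $\delta$, the set $W(\delta,s)$ misses $\Ball(p,\rho)$ for all sufficiently small $s$. Then $p$ is regular.}

Shrink $\rho$ so that $\Ball(p,2\rho)$ meets only the layers containing $p$. Fix one small $\delta$, and choose $s_0\le\rho/10$ such that $W(\delta,s)$ misses $\Ball(p,\rho)$ for $s\le s_0$.

\textbf{Step 1: fullness spreads to larger scales.} Let $x\in S_j\cap\Ball(p,\rho)$ and $s\le s_0$, with $\dist(x,S_{<j})>10s$. We show that $x$ is $j$-full at scale $s$. By (T3) and closedness, we may assume that $S_j$ is a $C^1$ submanifold near $x$. Then $x$ is $j$-full at all sufficiently small scales. If $t\le s$ and $x$ is $j$-full at scale $\theta t/10$, then $x$ is $j$-visible at scale $t$. It is not a witness, so it is $j$-full at scale $t$. Induction through the scales $(\theta/10)^ms$, with $m$ decreasing to $0$, proves the assertion.

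Let $S_k$ be the lowest layer containing $p$. It follows that every point of $S_k\cap\Ball(p,\rho)$ is $k$-full at every scale $s\le s_0$.

\textbf{Step 2: only one layer contains $p$.} Otherwise let $S_j$ be the next layer containing $p$. By (T3), there is $x\in S_j\setminus S_k$ arbitrarily close to $p$. Put $s=\dist(x,S_k)$. When $x$ is close enough to $p$, we have $s\le s_0$ and $\dist(x,S_{<j})=s>\theta s$. By Step 1, $x$ is $j$-full at scale $\theta s/10$, and a nearest point of $S_k$ is $k$-full at that scale. So $x$ is $k$-visible at scale $s$. It fails (F1) because $\dist(x,S_k)>\theta s$. Thus $x$ is a witness, a contradiction.

\textbf{Step 3: the layer is smooth.} Let $b(s)$ be the infimum of the numbers $h$ such that, for every $x\in S_k\cap\Ball(p,\rho/2)$, the set $S_k\cap\Ball(x,s)$ lies within $hs$ of an affine $k$-plane. Now let $\delta$ be any small number, and let $s$ be sufficiently small. By Step 1, every such $x$ is $k$-visible at scale $s$, and every point of $S_k\cap\Ball(x,s)$ is $k$-full at scale $\delta s$. Since $x\notin W(\delta,s)$, condition (F2) gives $b(s)\le4\delta$. Hence $b(s)\to0$. The function $b$ is definable, so by (T2) it decays like a positive power of $s$. Lemma \ref{lem:regularity} proves the claim.

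\textbf{Step 4: the rate.} We may assume $\Sing\neq\emptyset$. Put
\[
F_p(\delta,s)=\min\big(1,\dist(p,W(\delta,s))\big),\qquad F=\sup_{p\in\Sing}F_p.
\]
By (T1) and (T2), the iterated limit $\lim_{\delta\to0}\lim_{s\to0}$ exists for each $F_p$ and for $F$. By the claim, it is zero for each $p\in\Sing$. Since $F_p$ is $1$-Lipschitz in $p$ and $\Sing$ is compact, it is zero for $F$ as well. By (T2), there is $\alpha>0$ with $\lim_{s\to0}F(\delta,s)<\delta^\alpha$ for small $\delta$. The function
\[
\delta\mapsto\sup\{t\le1:F(\delta,s)<\delta^\alpha\text{ for all }s\le t\}
\]
is then positive and definable for small $\delta$. By (T2) it eventually exceeds some power $\delta^{N_0}$.
\end{proof}

\begin{prop}[Witnesses are detected]\label{prop:detect}
There are $\xi_0,\delta_0,C_2>0$ with the following property. Suppose that
\[
r=8s,\qquad s\le\delta\le\delta_0,\qquad\eta\le\delta^{d+3},\qquad\omega\le\delta s,\qquad n(\delta s)^d\ge C_2\ell.
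\]
On a likely event, every $x\in W(\delta,s)$ is within $s$ of some $X_i$ with $\hat\sigma_i>2\xi_0$.
\end{prop}

\begin{proof}
We will choose a small $\rho\le\theta/16$, then take $\xi_0$ from Lemma \ref{lem:disk}, and then choose a small $\delta_0\le\min(\theta/20,\rho,\xi_0)$. The constants $c,C$ do not depend on these choices.

\textbf{Step 1: counting.} For a ball $B$, let $n_k(B)$ be the number of $X_j$ in $B\cap S_k\setminus S_{<k}$. This set has $\mu$-measure $\mu_k(B)$. Balls have VC dimension $D+1$. So the relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{bbl} give a likely event on which
\[
\tfrac12n\mu_k(B)-C\ell\le n_k(B)\le2n\mu_k(B)+C\ell\qquad\text{for all }k\text{ and }B.
\]
Take $C_2$ large. By \eqref{eq:upper} and Lemma \ref{lem:full}, for all $z$ and all $t\ge\delta s$,
\begin{align}
n_k(\Ball(z,t))&\le Cnt^k,\label{eq:c1}\\
n_k(\Ball(z,2t))&\ge cnt^k+1\quad\text{if $z$ is $k$-full at scale $t$.}\label{eq:c2}
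\end{align}

Let $x$ be a witness, with associated dimension $k$. By (V2) and \eqref{eq:c2}, some $X_i$ lies in $\Ball(x,\theta s/5)$. Then $|Y_i-x|\le\theta s/4$, and $J=J_i$ satisfies
\[
\{j\ne i:X_j\in\Ball(x,2s)\}\subseteq J\subseteq\{j:X_j\in\Ball(x,10s)\}.
\]
By (V1), only layers of dimension at least $k$ contribute to $J$. From (V3), \eqref{eq:c1} and \eqref{eq:c2} we obtain:
\begin{enumerate}
\item[(a)] $cns^k\le|J|\le Cns^k$;
\item[(b)] the proportion of $j\in J$ with $X_j\notin S_k$ is at most $Cs$;
\item[(c)] a ball of radius $t\in[\delta s,1]$ contains $X_j$ for at most $Cnt^k$ indices $j\in J$.
\end{enumerate}
For small $\delta_0$, (a) and (c) with $t=2\delta s$ show that the points $Y_j$, $j\in J$, do not all coincide. So $\hat\sigma_i$ is defined. Suppose that $\hat\sigma_i\le2\xi_0$, and put $L=\mathcal L(\hat\mu_i)$. We prove (F1) and (F2), contradicting the choice of $x$.

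\textbf{Step 2: $\hat d_i=k$ and (F1) holds.} For small $\delta_0$, the proportion in (b) is less than $\xi_0$. Let $v\in L$ with $|v|\le s$. By Lemma \ref{lem:disk}(1), there is $j\in J$ with $X_j\in S_k$ and $|Y_j-Y_i-v|<\rho r$. Hence
\[
\dist(x+v,S_k)\le8\rho s+\theta s/4+\delta s\le\theta s.
\]
So $L$ satisfies \eqref{eq:full} at scale $s$, and Lemma \ref{lem:full}(1) gives $\hat d_i\le k$.

By Lemma \ref{lem:disk}(2), for at least half of the indices $j\in J$, the point $X_j$ is within $2\rho r$ of the disk $Y_i+(L\cap\Ball(0,r))$. These points are covered by $C\rho^{-\hat d_i}$ balls of radius $3\rho r$. By (a) and (c), $c\le C\rho^{k-\hat d_i}$. We choose $\rho$ so small that this excludes $\hat d_i<k$. Thus $\hat d_i=k$, and (F1) holds with $T=L$.

\textbf{Step 3: (F2) holds.} By \eqref{eq:pca} and (a), there is an affine $k$-plane $P$ with
\[
\sum_{j\in J}\dist(Y_j,P)^2\le\eta r^2|J|\le C\delta^{d+3}ns^{k+2}.
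\]
Suppose that $z\in\Ball(x,s)$ is $k$-full at scale $\delta s$ and $\dist(z,P)>4\delta s$. By \eqref{eq:c2}, at least $cn(\delta s)^k$ indices $j\in J$ have $X_j\in\Ball(z,2\delta s)$. Each has $\dist(Y_j,P)\ge\delta s$. So $c\delta^{k+2}\le C\delta^{d+3}$, which is false for small $\delta_0$. This proves (F2).
\end{proof}

It remains to quantify flatness away from the singular set.

\begin{lem}\label{lem:away}
There is $N_1$ with the following property for all small $\delta$. If $x\in S_k$, $\dist(x,\Sing)\ge\delta$ and $r\le\delta^{N_1}$, then $\mu(\Ball(x,r))\ge cr^d$, and $\mu$ is $(k,\delta')$-flat at $(x,r)$ for every $\delta'\in[C\delta,\frac12]$.
\end{lem}

\begin{proof}
For $x\in S_k$, call $(x,t)$ \emph{good} if $\Ball(x,2t)$ meets no other layer, and there is a $k$-dimensional subspace $T$ such that $A=(S_k\cap\Ball(x,2t))-x$ satisfies
\[
\pi_T(A)\supseteq T\cap\Ball(0,t),\qquad|\pi_{T^\perp}(y-y')|\le\delta|\pi_T(y-y')|\quad(y,y'\in A).
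\]
Let $t(\delta)$ be the supremum of those $t_0\le1$ for which $(x,t)$ is good whenever $t\le t_0$, $x\in M$ and $\dist(x,\Sing)\ge\delta$. These points $x$ form a compact set. Near each of them, $M$ is a $C^1$ graph with Lipschitz constant at most $\delta$ over its tangent plane. Hence $t(\delta)>0$. The function is definable, so by (T2) we may choose $N_1$ with $t(\delta)>2\delta^{N_1}$ for small $\delta$.

Now $(x,2r)$ is good. So $S_k$ contains a $\delta$-Lipschitz graph through $x$ over a disk of radius $2r$, and this graph contains $M\cap\Ball(x,2r)$. Its Jacobian lies in $[1,1+C\delta]$. After increasing $N_1$, H\"older continuity shows that $f_k$ varies on the graph by a factor of at most $1+C\delta$. Both assertions follow from the area formula.
\end{proof}

\subsection{Proof of the main theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\xi$ from Lemma \ref{lem:hyperplanes} and put $h=c_0\sqrt\eta$. We take $c_0$ small and $C_0$ large; the constants $c,C$ do not depend on them. Fix $i$ and rescale so that $X_i=0$ and $r=1$. Then $1/\tau\le h$ and $|(Y_j-Y_i)-X_j|\le2h$ for all $j$.

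\textbf{Singular part.} We work on the event of Lemma \ref{lem:counts}. Given $z\in M_a\cap\Ball(0,1-\eps)$, choose an orthonormal basis $e_1,\dots,e_d$ of $T_zM_a$ and put $e_0=0$. Define
\[
I_l(z)=\{j\ne i:X_j\in M_a\cap\Ball(\psi_z(\eps e_l/2),\eps')\},\qquad l=0,\dots,d.
\]
For $j\in I_l(z)$ we have $|Y_j-Y_i|\le1-\eps/2+\eps'+Ch<1$. Also $|X_j|<2$ for all $j\in J_i$. Hence
\begin{equation}\label{eq:clusters}
I_l(z)\subseteq J_i,\qquad|I_l(z)|\ge c|J_i|>0.
\end{equation}
The atoms indexed by $I_0(0)$ are at distance at least $\eps/4$ from those indexed by $I_1(0)$. So the covariance of $\hat\mu_i$ has trace at least $c$.

We first show that $\hat d_i>d$ when $\beta(0,1-\eps)\ge C_0\sqrt\eta$. If $\hat d_i\le d$, then \eqref{eq:pca} gives an affine $d$-plane $P$ with $\int\dist(y,P)^2\,d\hat\mu_i\le\eta$. Fix $z$ as above. By \eqref{eq:clusters}, each $I_l(z)$ indexes a sample point $w_l$ with $\dist(w_l,P)\le C\sqrt\eta$. Let $u_l$ be the projection of $w_l-z$ onto $T_zM_a$. By \eqref{eq:graph} and \eqref{eq:federer},
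\[
|u_l-\eps e_l/2|\le\eps',\qquad|w_l-z-u_l|\le h.
\]
In the basis $e_1,\dots,e_d$, the matrix with columns $u_l-u_0$ is within $2\eps'\sqrt d\le\eps/4$ of $\eps/2$ times the identity. Since $|u_0|\le\eps'$, we can write $0=\sum_{l=0}^dt_lu_l$ with $\sum t_l=1$ and $\sum|t_l|\le C$. Therefore
\[
\dist(z,P)\le\Big|z-\sum_lt_lw_l\Big|+\sum_l|t_l|\dist(w_l,P)\le C\sqrt\eta.
\]
This holds for every $z\in M\cap\Ball(0,1-\eps)$. So $\beta(0,1-\eps)\le C\sqrt\eta$, which is a contradiction for large $C_0$.

Next we bound $\hat d_i$ from above. For each sheet that meets $\Ball(0,2)$, let $P_a$ be its affine tangent plane at some point of that ball. By \eqref{eq:federer}, every atom of $\hat\mu_i$ is within $10h$ of $\bigcup_aP_a$. This union spans at most $K(d+1)$ dimensions. For small $c_0$, the number $100h^2=100c_0^2\eta$ is at most $\eta$ times the trace. By \eqref{eq:pca}, $\hat d_i\le K(d+1)$.

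Put $L=\mathcal L(\hat\mu_i)$. Since $\dim L>d$, each $\pi_L(P_a)$ lies in an affine hyperplane of $L$. Moving the atoms of $(\pi_L)_*\hat\mu_i$ by at most $10h$ therefore produces a measure to which Lemma \ref{lem:hyperplanes} applies. Hence $\hat\sigma_i\ge3\xi-10\sqrt{2\gamma}\,h>2\xi$.

\textbf{Smooth part.} Suppose that $\beta(0,1+\eps)\le h$. Since $0\in M$, the set $M\cap\Ball(0,1+\eps)$ lies within $4h$ of a $d$-dimensional linear subspace $T$. Consider a sheet $M_a$ containing a point $z\in\Ball(0,1+\eps/2)$. Lemma \ref{lem:tilt} with $t=\eps/2$ gives $\ang(T_zM_a,T)\le Ch$. Choose an isometry $R:T\to T_zM_a$ with $|Rv-v|\le Ch|v|$. Using \eqref{eq:graph} with $t=4$, define
\[
G(v)=\psi_z\big(R(v-\pi_Tz)\big)\qquad(v\in T,\ |v-\pi_Tz|<4).
\]
Then $|G(v)-v|\le Ch$. The domain contains $T\cap\Ball(0,2)$, and the image contains $M_a\cap\Ball(0,3/2)$. For small $c_0$, the latter set is thus already covered by $G(T\cap\Ball(0,2))$.

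The map $G$ is injective, its Jacobian lies in $[1,1+Ch]$, and $\log f_a$ varies by at most $Ch$ on its image. Apply the area formula and sum over the sheets that meet $\Ball(0,1+\eps/2)$. It follows that $\mu$ is $(d,\delta)$-flat at $(X_i,r)$ with $\delta=Ch$, where $C\ge1$, provided that $\delta\le\eps/4$.

Put $\zeta=\min(c_1,\xi/(2C_1))$. For small $c_0$ we have $\eta\le c_1$ and $\delta\le\min(\eps/4,\zeta,c_1\sqrt\eta)$. In the original units, $\omega\le\delta r$, and for large $C_0$,
\[
n\mu(\Ball(X_i,r))\ge cnf_-r^d\ge C_1\zeta^{-2}\ell.
\]
On the event of Proposition \ref{prop:flat} we conclude that $\hat d_i=d$ and $\hat\sigma_i<\xi$. The two likely events hold together with probability at least $q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:transverse}]
By compactness there are $\phi,r_+>0$ such that $\ang(T_xM_a,T_yM_b)\ge\phi$ whenever $a\ne b$, $x\in M_a$, $y\in M_b$ and $|x-y|<r_+$. We may also assume that disjoint sheets are more than $2r_+$ apart. For small $\eta_+$, the condition $r\le c_0\sqrt\eta\,\tau$ gives $r\le r_+$.

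(1) Let $X_i\in M_a$ and $y\in M_b\cap\Ball(X_i,(1-2\eps)r)$ with $b\ne a$. The balls of radius $\eps r$ about $X_i$ and $y$ lie in $\Ball(X_i,(1-\eps)r)$. Applying Lemma \ref{lem:tilt} to both gives
\[
\phi\le C\big(\beta(X_i,(1-\eps)r)+c_0\sqrt\eta\big).
\]
For small $\eta_+$, Theorem \ref{thm:main}(1) applies.

(2) If $M\cap\Ball(X_i,(1+\eps)r)$ is contained in one sheet, then \eqref{eq:federer} gives
\begin{equation}\label{eq:onesheet}
\beta(X_i,(1+\eps)r)\le r/\tau\le c_0\sqrt\eta,
\end{equation}
and Theorem \ref{thm:main}(2) applies.

Finally, let $A=M_a\cap M_b$ be nonempty and clean. It suffices to show that $\dist(x,A)/\dist(x,M_b)$ is bounded on $M_a\setminus A$. Otherwise there are $x_m\in M_a\setminus A$, with nearest points $y_m\in M_b$ and $z_m\in A$, such that $|x_m-y_m|/|x_m-z_m|\to0$. Along a subsequence, all three sequences converge to some $p\in A$, and $(x_m-z_m)/|x_m-z_m|$ converges to a unit vector $v$. This vector is a limit of unit chords of each sheet, so $v\in T_pM_a\cap T_pM_b=T_pA$. But $x_m-z_m\perp T_{z_m}A$ gives $v\perp T_pA$, a contradiction.
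\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:union}]
Take $\eps=1/2$ and $1-q=n^{-2}$. By the Borel--Cantelli lemma, almost surely the events in the proof of Theorem \ref{thm:main} hold for all large $n$. Let $Z$ be the compact set of points near which $M$ is not a $C^1$ submanifold.

Near a point of $M\setminus Z$, the set $M$ is a $d$-manifold, so it coincides there with any sheet through that point. By compactness and \eqref{eq:onesheet}, all sample points outside a fixed neighbourhood of $Z$ eventually have score less than $\xi$.

Let $p\in Z$ and let $U$ be a neighbourhood of $p$. The sheets through $p$ do not all agree near $p$. So for some $a,b$ there is a path in $M_a\cap U$ from $p\in M_b$ to a point outside $M_b$. For small $r$, this path contains a point at distance $r/4$ from $M_b$. By Lemma \ref{lem:counts}, some $X_i$ lies within $\eps'r$ of that point. A nearest point $y\in M_b$ to $X_i$ satisfies $r/5\le|X_i-y|\le r/3$ and $X_i-y\perp T_yM_b$. Apply Lemma \ref{lem:tilt} on $\Ball(y,r/6)\subseteq\Ball(X_i,r/2)$, with the plane attaining $\beta(X_i,r/2)$. This gives
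\[
r/5\le\dist(X_i-y,T_yM_b)\le Cr\big(\beta(X_i,r/2)+r/\tau\big).
\]
Thus $\beta(X_i,r/2)\ge c$ for small $r$, and $\hat\sigma_i>2\xi$ provided that $C_0\sqrt\eta\le c$. Covering $Z$ by finitely many small neighbourhoods completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Since $M$ is a finite union of closed sheets, some open ball $U$ centred on $M$ has $M\cap U$ contained in one sheet. By \eqref{eq:onesheet}, for small $r$, sample points in the concentric ball $U'$ of half the radius satisfy the hypothesis of Theorem \ref{thm:main}(2). It suffices to find an isolated sample point in $U'$ when $nf_-r^d=c\log n$.

Choose disjoint balls $\Ball(z_l,2r)\subseteq U'$ with $z_l\in M$, whose number is of order $n/\log n$. Put $p_l=\mu(\Ball(z_l,r))$ and $p_l'=\mu(\Ball(z_l,2r))$. Both are comparable to $f_-r^d$. Let $E_l$ be the event that $\Ball(z_l,2r)$ contains exactly one sample point, and that this point lies in $\Ball(z_l,r)$. For small $c$ and large $n$,
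\[
\Pr(E_l)=np_l(1-p_l')^{n-1}\ge n^{-1/2},
\]
so $\sum_l\Pr(E_l)\to\infty$. Uniformly over $l\ne m$,
\[
\Pr(E_l\cap E_m)=n(n-1)p_lp_m(1-p_l'-p_m')^{n-2}\le(1+o(1))\Pr(E_l)\Pr(E_m).
\]
By Chebyshev's inequality, some $E_l$ occurs with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tame}]
Put $\xi=\min(\xi_0,c_1,\frac12)$, with $\xi_0$ from Proposition \ref{prop:detect} and $c_1$ from Proposition \ref{prop:flat}. Since $\eps\le\frac12$, constant factors can be absorbed by increasing exponents.

\textbf{Singular part.} Put $\delta=\eps^{N_2}$. Choose $N_2$ so large that, for all $\eps\le\xi$, Proposition \ref{prop:witness} applies to $\delta$, $\delta\le\delta_0$, and $\max(\delta,\delta^\alpha)\le\eps/2$. Put $s=r/8$. For large $N$, the hypotheses give
\[
s\le\delta^{N_0},\qquad\eta\le\delta^{d+3},\qquad\omega\le8\sqrt\eta\,s\le\delta s,\qquad n(\delta s)^d\ge(\delta/8)^d\eps^{-N}\ell\ge C_2\ell.
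\]
By Proposition \ref{prop:witness}, each singular point is within $\eps/2$ of a witness. On the event of Proposition \ref{prop:detect}, that witness is within $s\le\eps/2$ of some $X_i$ with $\hat\sigma_i>2\xi_0\ge2\xi$.

\textbf{Smooth part.} Put $\zeta=\eps/(2C_1)$ and $\delta'=\xi\sqrt\eta$. For large $N$, Lemma \ref{lem:away} applies with $\eta$ in place of $\delta$, and $C\eta\le\delta'\le\min(\zeta,c_1\sqrt\eta)$. If $X_i\in S_k$ and $\dist(X_i,\Sing)\ge\eps\ge\eta$, then $\mu$ is therefore $(k,\delta')$-flat at $(X_i,r)$, and
\[
n\mu(\Ball(X_i,r))\ge c\eps^{-N}\ell\ge C_1\zeta^{-2}\ell.
\]
Also $\omega\le\delta'r$. On the event of Proposition \ref{prop:flat} we get $\hat d_i=k$ and $\hat\sigma_i\le\eps/2$. The two likely events hold together with probability at least $q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:universal}]
Take $\eps=(\log n)^{-1/N}$ and $1-q=n^{-2}$. Since $nr^d\ge n^{1/(D+1)}$, the hypotheses of Theorem \ref{thm:tame} hold for large $n$. Also $\eps<1/\log\log n<2\xi$ for large $n$. By the Borel--Cantelli lemma, almost surely both conclusions of the theorem hold for all large $n$. The flagged set is then empty if $\Sing$ is empty, and otherwise within Hausdorff distance $\eps$ of $\Sing$.
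\end{proof}

\end{document}
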